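# A self-normalized Hoeffding's inequality for unequal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent variables in $[0,1]$, Zheng showed that Hoeffding's inequality improves when the means are dispersed, but the improved bound requires the variance of the means to be known. We prove a closed-form inequality that uses the observations instead. Let $D$ be the weighted sum of squared differences of the observations along any fixed loopless graph whose weighted degrees all equal one. Then, whatever the means are, the sum exceeds its expectation by $\sqrt{2Dx}+x$ with probability at most $e^{-x}$. Neither constant can be lowered uniformly in the sample size $n$ and in $x$. For replicated observations or monotone means, at a fixed confidence level, the expected confidence radius exceeds Zheng's by at most $O(1/n)$.

## 1 Introduction

Hoeffding's inequality [4] is a standard source of finite-sample confidence limits for an average of bounded variables. Throughout, $n\ge2$ and $X_1,\dots,X_n$ are independent variables with values in $[0,1]$ and average $\bar X$. We write

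$$p_i=\mathrm E X_i,\qquad p=\frac1n\sum_{i=1}^n p_i,\qquad q=1-p,\qquad \sigma^2=\frac1n\sum_{i=1}^n(p_i-p)^2 .$$

Zheng [12] sharpened Hoeffding's bound by taking $\sigma^2$ into account. We recall the result with its short proof, one step of which is needed in Section 3.

**Theorem 1. (Zheng's Inequality)** *If $0<p<1$ and $0<t<q$, then*

$$P(\bar X>p+t)\le\min_{\gamma>0}\,e^{-n\gamma(p+t)}\left[q+pe^\gamma-\sigma^2(\cosh\gamma-1)\right]^n\equiv U_N. \tag{1}$$

*Proof.* By Markov's inequality and convexity, the probability is at most $e^{-n\gamma(p+t)}\prod_i(1-p_i+p_ie^\gamma)$. Cartwright and Field [1] showed that the arithmetic mean of numbers in $(0,b]$ exceeds their geometric mean by at least their variance divided by $2b$. With $b=e^\gamma$ this gives

$$\prod_{i=1}^n(1-p_i+p_ie^\gamma)\le\left[q+pe^\gamma-\sigma^2(\cosh\gamma-1)\right]^n, \tag{2}$$

and Eq. (1) follows. The minimizing $\gamma$ is computed in [12]. □

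Putting $\sigma^2=0$ in Eq. (1) gives Hoeffding's bound, denoted by $U_H$. For small $t$, the effect of $\sigma^2$ is to replace the binomial variance $npq$ by

$$V=n(pq-\sigma^2)=\sum_{i=1}^np_i(1-p_i).$$

However, someone who needs a confidence limit for $p$ will rarely know $\sigma^2$. *Can the gain in Theorem 1 be obtained from the data alone, and at what price?*

Several data-dependent bounds are available. Those in [6, 10, 11] concern a common mean, or a common upper bound on the means. For the average of unequal means, the closest results are the following.

Maurer and Pontil [7, Theorem 11] proved, by a union bound, that with probability at least $1-\alpha$,

$$\bar X-p\le\sqrt{\frac{2S^2\log(2/\alpha)}{n}}+\frac{7\log(2/\alpha)}{3(n-1)}, \tag{3}$$

where $S^2$ is the sample variance. Ming, Ramdas, Shen, Wang and Waudby-Smith [8, Theorem 5.2] proved that $\sup_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda X_i/p)$ reaches $1/\alpha$ with probability at most $\alpha$. Both statistics are symmetric in the observations. On 0–1 data they therefore depend only on $\bar X$ and cannot respond to $\sigma^2$.

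Howard, Ramdas, McAuliffe and Sekhon [5], building on Fan, Grama and Liu [3], proved for fixed $0\le\lambda<1$ that

$$\mathrm E\exp\Big(\lambda\sum_i(X_i-p_i)-\psi(\lambda)\sum_i(X_i-\hat X_i)^2\Big)\le1,\qquad \psi(\lambda)=-\lambda-\log(1-\lambda). \tag{4}$$

Here $\hat X_i\in[0,1]$ is any prediction made from $X_1,\dots,X_{i-1}$. This bound can respond to $\sigma^2$, but the noise in the predictions is added to the variance term. Moreover, tuning $\lambda$ to the data by union bounds or mixtures [2, 5] costs an additional factor, although it also makes the bound uniform in time.

We prove an inequality with neither of these two costs (Theorem 2). Its variance term is unbiased when the observations being compared have equal means, and the inequality remains valid when they do not. For instance, if $R$ is the number of runs in a sequence of independent coin tosses with arbitrary biases, then

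$$P\Big(\sum_i(X_i-p_i)\ge\sqrt{Rx}+x\Big)\le e^{-x},\qquad x>0. \tag{5}$$

Section 3 compares the new bound with Theorem 1 and shows that its constants are optimal.

The function $\psi$ is taken from [3, 5]. The idea that monotonicity in each independent variable allows a parameter to be tuned after seeing the data comes from [8]. Our statistic is neither monotone in the observations nor a product of functions of single observations. The main new step, Lemma 3, deals with this difficulty.

## 2 The self-normalized Hoeffding's inequality

Call a nonrandom $n\times n$ matrix $W=(w_{ij})$ a *comparison matrix* if

$$w_{ij}=w_{ji}\ge0,\qquad w_{ii}=0,\qquad \sum_jw_{ij}=1\quad\text{for every }i.$$

Define

$$Z=\sum_{i=1}^n(X_i-p_i),\qquad D=\sum_{i<j}w_{ij}(X_i-X_j)^2 .$$

Three choices are of particular interest.

1. *Replicates.* Split the indices into groups of size at least two. Put $w_{ij}=1/(m-1)$ for distinct members of a group of size $m$, and $w_{ij}=0$ otherwise. For pairs, $D=\sum_k(X_{2k}-X_{2k-1})^2$.
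2. *Successive differences.* The cycle gives $D=\frac12\sum_{i=1}^n(X_{i+1}-X_i)^2$, where $X_{n+1}=X_1$. This is the circular form of the variance estimator in [9].
3. *Sample variance.* A single group gives $D=nS^2$.

For $z>0$ and $d>0$, let

$$U(z,d)=e^{-z}\Big(1+\frac zd\Big)^d .$$

Put $U(z,0)=e^{-z}$ for $z>0$, and $U(z,d)=1$ for $z\le0$. Elementary calculus shows that

$$-\log U(z,d)=\sup_{0\le\lambda<1}\{\lambda z-\psi(\lambda)d\}. \tag{6}$$

In particular, $U$ is nonincreasing in $z$ and nondecreasing in $d$.

**Theorem 2. (Self-Normalized Hoeffding's Inequality)** *Let $X_1,\dots,X_n$ be independent variables in $[0,1]$ with arbitrary means, and let $W$ be any comparison matrix. Then for every $x>0$,*

$$P\big(U(Z,D)\le e^{-x}\big)\le e^{-x}. \tag{7}$$

*Consequently,*

$$P\Big(\bar X\ge p+\frac{\sqrt{2Dx}+x}{n}\Big)\le e^{-x}. \tag{8}$$

The proof needs four lemmas, of which the first three are deterministic. For $0<\lambda<1$, we abbreviate

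$$\psi=\psi(\lambda)=\sum_{k\ge2}\frac{\lambda^k}{k},\qquad \theta=\psi'(\lambda)=\frac{\lambda}{1-\lambda},\qquad \mu=\lambda(1-\lambda).$$

Thus $\log(1+\theta)=\lambda+\psi$ and $\theta\mu=\lambda^2$. We also write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

**Lemma 1.** *If $s>0$ and $0\le v\le1$, then*

$$s\left(e^{\lambda(2v-s)+\psi v}-1\right)\le\theta v^2 .$$

*Proof.* The case $v=0$ is clear. Otherwise put $r=v/s$. Using the concavity of the logarithm twice, and then $\log r\ge1-1/r$, we get

$$
\begin{aligned}
\log(1+\theta vr)&\ge v\log(1+\theta r)=v\left[\lambda+\psi+\log(1-\lambda+\lambda r)\right]\\
&\ge v\left[\lambda+\psi+\lambda\log r\right]\ge\lambda(2v-s)+\psi v .
\end{aligned}
$$

Since $\theta vr=\theta v^2/s$, this is the claim. □

**Lemma 2.** *If $a,b\in(0,1]$ and $0\le u\le1-a$, then*

$$a\left(e^{-\lambda(2u+a)+\mu b}-1\right)+b\left(e^{\lambda(2u-b)+\mu a+\psi u^2}-1\right)\le\theta u^2. \tag{9}$$

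*Proof.* We absorb the dependence of the first term on $b$ into the second term, and then apply Lemma 1. Put

$$y=\lambda\Big(u+\frac a2\Big),\qquad \beta=e^{-2y},\qquad \kappa=\frac{1-\beta}{2y},\qquad \rho=\frac{e^\mu-1}{\mu},\qquad \varepsilon=\mu\rho\beta a .$$

Then $0<y\le\lambda$ and $0<\kappa\le1$. Since $\mu\le\lambda$, we have $\mu^2/(1-\mu)\le\lambda^2$, and so

$$1\le\rho\le1+\frac\mu2+\frac{\mu^2}{6(1-\mu)}\le1+\frac\lambda2-\frac{\lambda^2}{3}. \tag{10}$$

In particular, $0<\varepsilon\le\mu(1+\lambda)\le\lambda$.

From $(\rho-1)(1-\beta)\ge0$ we obtain $1+\rho\beta\le(1+\beta)(1+\rho)/2$. Combine this with Eq. (10) and the standard inequality $y\coth y\le1+y^2/3$:

$$
\begin{aligned}
\frac{1+\rho\beta}{2\kappa}&\le y\coth y\cdot\frac{1+\rho}{2}\le\Big(1+\frac{\lambda^2}3\Big)\Big(1+\frac\lambda4-\frac{\lambda^2}6\Big)\\
&\le1+\frac\lambda4+\frac{\lambda^2}6+\frac{\lambda^3}{12}\le1+\frac{\psi}{2\lambda}.
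\end{aligned}
$$

That is,

$$(2\lambda+\psi)\kappa\ge\lambda(1+\rho\beta). \tag{11}$$

Now define

$$v=u+\frac{1-\lambda}{1-\varepsilon}\,\kappa a,$$

so that $u\le v\le u+a\le1$. By Eq. (11),

$$(2\lambda+\psi)(v-u)\ge\frac{\mu a+\varepsilon}{1-\varepsilon}\ge\mu a-\log(1-\varepsilon).$$

Let $B=\lambda(2u-b)+\mu a+\psi u^2$ be the second exponent in Eq. (9). As $u^2\le u$, it follows that

$$B-\log(1-\varepsilon)\le\lambda(2v-b)+\psi v. \tag{12}$$

Convexity gives $e^{\mu b}\le1+\mu\rho b$, so the first term in Eq. (9) is at most $-a(1-\beta)+\varepsilon b$. By Eq. (12) and Lemma 1, the left side of Eq. (9) is therefore at most

$$-a(1-\beta)+(1-\varepsilon)\,b\Big(\frac{e^B}{1-\varepsilon}-1\Big)\le-a(1-\beta)+(1-\varepsilon)\theta v^2 .$$

Finally,

$$(1-\varepsilon)\theta(v^2-u^2)=\lambda\kappa a(v+u)\le\lambda\kappa a(2u+a)=a(1-\beta).$$

Hence the left side of Eq. (9) is at most $(1-\varepsilon)\theta u^2\le\theta u^2$. □

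The next lemma divides each squared difference between its two observations. Put $\xi_i=X_i-p_i$ and, for $i\ne j$,

$$A_{ij}=-\lambda(X_i-X_j+p_i-p_j)+\psi\cdot\big((X_i-X_j)^-\big)^2-\lambda^2\xi_j^- . \tag{13}$$

Also define

$$F(\xi,A)=\xi^+A-\xi^-(e^A-1).$$

**Lemma 3.** *For all values $X_i,X_j,p_i,p_j\in[0,1]$,*

$$F(\xi_i,A_{ij})+F(\xi_j,A_{ji})\ge-\theta(X_i-X_j)^2. \tag{14}$$

*Proof.* Write $u=X_i-X_j$ and $s=\xi_i-\xi_j$. Then

$$A_{ij}=-\lambda(2u-s)+\psi\cdot(u^-)^2-\lambda^2\xi_j^-,\qquad A_{ji}=\lambda(2u-s)+\psi\cdot(u^+)^2-\lambda^2\xi_i^- .$$

Since Eq. (14) is symmetric in $i$ and $j$, there are three cases.

1. Suppose $\xi_i\ge0$ and $\xi_j\ge0$. The left side of Eq. (14) is
$$\xi_iA_{ij}+\xi_jA_{ji}\ge-\lambda s(2u-s)\ge-\lambda u^2\ge-\theta u^2 .$$

2. Suppose $\xi_i\ge0>\xi_j$, so that $s=\xi_i+|\xi_j|>0$. Since $A_{ji}\le\lambda(2|u|-s)+\psi|u|$, Lemma 1 gives $e^{A_{ji}}-1\le\theta u^2/s$. Since $\xi_j^-\le s$, we also have
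$$A_{ij}\ge-2\lambda u+\mu s\ge-\theta u^2/s,$$
where the last step uses $\mu s+\theta u^2/s\ge2\sqrt{\theta\mu}\,|u|=2\lambda|u|$. Therefore
$$\xi_iA_{ij}-|\xi_j|(e^{A_{ji}}-1)\ge-(\xi_i+|\xi_j|)\,\theta u^2/s=-\theta u^2 .$$

3. Suppose $\xi_i=-a<0$ and $\xi_j=-b<0$. By symmetry we may take $u\ge0$. Then $a,b\le1$ and $u+a=p_i-X_j\le1$. Moreover,
$$A_{ij}=-\lambda(2u+a)+\mu b,\qquad A_{ji}=\lambda(2u-b)+\mu a+\psi u^2,$$
so Eq. (14) is exactly Eq. (9). □

**Lemma 4.** *Let $0<\lambda_0<1$ and let $\Lambda:\mathbb R\to[0,\lambda_0]$ be nonincreasing. Under the assumptions of Theorem 2,*

$$\mathrm E\exp\big(\Lambda(Z)Z-\psi(\Lambda(Z))D\big)\le1 .$$

*Proof.* Let $G_\lambda=\exp(\lambda Z-\psi(\lambda)D)$. Fix $0<\lambda<1$ and put $A_i=\sum_{j\ne i}w_{ij}A_{ij}$. The function $F(\xi,A)$ is concave in $A$ and is at most $\xi(e^A-1)$. Jensen's inequality, the symmetry of $W$ and Lemma 3 give

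$$\sum_i\xi_i(e^{A_i}-1)\ge\sum_iF(\xi_i,A_i)\ge\sum_{i<j}w_{ij}\big[F(\xi_i,A_{ij})+F(\xi_j,A_{ji})\big]\ge-\theta D .$$

Hence

$$\frac{\partial G_\lambda}{\partial\lambda}=(Z-\theta D)G_\lambda\le\sum_i\xi_i\,e^{A_i}G_\lambda. \tag{15}$$

Fix $i$ and all the observations other than $X_i$. Because the $i$th row of $W$ sums to one, the term $-\lambda X_i$ in $A_i$ cancels the term $\lambda X_i$ in $\log G_\lambda$. By Eq. (13),

$$A_i+\log G_\lambda=C_i-\psi\sum_{j\ne i}w_{ij}\big((X_i-X_j)^+\big)^2,$$

where $C_i$ does not depend on $X_i$. Thus $e^{A_i}G_\lambda$ is positive and nonincreasing in $X_i$. It follows that

$$h(X_i)=e^{A_i}G_\lambda\,\mathbf 1\{\Lambda(Z)>\lambda\}$$

is also nonincreasing in $X_i$. Integrating over $X_i$ alone, which independence allows, we obtain

$$\mathrm E[\xi_ih(X_i)]=\mathrm E\big[(X_i-p_i)(h(X_i)-h(p_i))\big]\le0 .$$

Now integrate over the other observations, sum over $i$ and use Eq. (15). This gives

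$$\mathrm E\Big[\frac{\partial G_\lambda}{\partial\lambda}\,\mathbf 1\{\Lambda(Z)>\lambda\}\Big]\le0 .$$

The derivative is bounded for $0\le\lambda\le\lambda_0$, and $G_0=1$. By Fubini's theorem,

$$\mathrm E\,G_{\Lambda(Z)}=1+\int_0^{\lambda_0}\mathrm E\Big[\frac{\partial G_\lambda}{\partial\lambda}\,\mathbf 1\{\Lambda(Z)>\lambda\}\Big]\,d\lambda\le1 . \qquad\square$$

The maximizer in Eq. (6) is $z/(z+d)$, which is not of the form allowed in Lemma 4. Along the boundary of the event in Eq. (7), however, it is a decreasing function of $z$ alone, and this suffices.

*Proof.* **[Proof of Theorem 2]** Let $\phi(\lambda)=\lambda-\psi/\theta$. Then $\phi'=\psi\theta'/\theta^2>0$, $\phi(0+)=0$ and $\phi(1-)=1$. So $\phi$ is an increasing bijection of $(0,1)$. Fix $0<y<x$ and define

$$\Lambda(z)=\phi^{-1}\Big(\frac{y}{\max(z,x)}\Big).$$

This function is nonincreasing and is bounded by $\phi^{-1}(y/x)<1$.

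Suppose that $U(Z,D)\le e^{-x}$. Then $Z\ge x$ by Eq. (6). Take $\lambda=\Lambda(Z)$ and $d=Z/\theta$. We have

$$-\log U(Z,d)=Z-d(\lambda+\psi)=\lambda Z-\psi d=Z\phi(\lambda)=y<x .$$

Since $U$ is nondecreasing in its second argument, $D<d$. Therefore $\lambda Z-\psi D\ge y$.

Lemma 4 and Markov's inequality now give $P(U(Z,D)\le e^{-x})\le e^{-y}$. Letting $y\uparrow x$ proves Eq. (7).

For Eq. (8), it is enough to show that $Z\ge\sqrt{2Dx}+x$ implies $U(Z,D)\le e^{-x}$. This is clear if $D=0$. If $D>0$, choose $\lambda$ so that $\theta=\sqrt{2x/D}$. Since $\psi\le\lambda\theta/2$ and $1/\lambda=1+1/\theta$,

$$\frac{x+\psi D}{\lambda}\le x+\frac x\theta+\frac{\theta D}2=x+\sqrt{2Dx}\le Z .$$

Thus $\lambda Z-\psi D\ge x$, and Eq. (6) completes the proof. □

**Remark 1.** With $x=\log(1/\alpha)$, the observable radius

$$T=\frac{\sqrt{2Dx}+x}{n} \tag{16}$$

makes $\bar X-T$ a lower confidence limit for $p$ at level $1-\alpha$. Replacing each $X_i$ by $1-X_i$ leaves $D$ unchanged, so $\bar X+T$ is an upper limit at the same level. For 0–1 data and successive differences, $2D$ is at most the number of runs, which proves Eq. (5).

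**Remark 2.** For a single group, $T=\sqrt{2S^2\log(1/\alpha)/n}+\log(1/\alpha)/n$, which improves both terms of Eq. (3). For successive differences, the sum of squares in Eq. (4) with $\hat X_i=X_{i-1}$ equals $2D$, apart from one end term. Theorem 2 halves this variance term and also removes the need to choose $\lambda$ in advance.

**Remark 3.** Let $f:[0,1]\to[0,1]$ be measurable, and let $X_i=f(Y_i)$, where the $Y_i$ are independent and uniform on $((i-1)/n,i/n)$. Then $p=\int_0^1f$, so Theorem 2 gives confidence limits for stratified Monte Carlo integration with one point per cell. They are valid for every such $f$. If $f$ happens to have finite total variation $M$, successive differences give $2D\le M+1$, and the radius is $O(1/n)$ without $M$ being known.

## 3 Comparisons and Optimality

We first compare $T$ with the radius that Theorem 1 would give if $p$ and $\sigma^2$ were known. The comparison depends on

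$$\Delta=\sum_{i<j}w_{ij}(p_i-p_j)^2 .$$

For replicates with a common mean in each group, $\Delta=0$. For successive differences and monotone means, $\Delta\le\frac12\sum_{i=1}^n|p_{i+1}-p_i|\le1$, where $p_{n+1}=p_1$.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $x>0$,*

$$\mathrm ET\le\frac{\sqrt{2(V+\Delta)x}+x}{n}\equiv\bar T. \tag{17}$$

*If $0<p<1$, and $t\in(0,q)$ is any deviation for which $U_N\le e^{-x}$, then*

$$\bar T\le t+\frac{3x/2+\sqrt{2\Delta x}}{n}. \tag{18}$$

*Proof.* Since the rows of $W$ sum to one, $\mathrm ED=\sum_i\mathrm{Var}(X_i)+\Delta\le V+\Delta$. Eq. (17) follows by Jensen's inequality.

Let $K(\gamma)=\sum_i[\log(1-p_i+p_ie^\gamma)-p_i\gamma]$. Then $K(0)=K'(0)=0$, and for $\gamma\ge0$,

$$K''(\gamma)=\sum_i\frac{p_i(1-p_i)e^\gamma}{(1-p_i+p_ie^\gamma)^2}\ge Ve^{-\gamma}.$$

Integrating twice and using $e^{-\gamma}\ge(2-\gamma)/(2+\gamma)$, we get

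$$K(\gamma)\ge V(e^{-\gamma}-1+\gamma)\ge\frac{V\gamma^2}{2+\gamma}.$$

Take the minimizing $\gamma$ in Eq. (1). By Eq. (2), $U_N\le e^{-x}$ implies $n\gamma t\ge x+K(\gamma)$. With $r=1/\gamma+1/2$, it follows that

$$nt\ge xr+\frac V{2r}-\frac x2\ge\sqrt{2Vx}-\frac x2 .$$

Together with $\sqrt{V+\Delta}\le\sqrt V+\sqrt\Delta$, this proves Eq. (18). □

Thus, whenever $\Delta$ is bounded, not knowing $\sigma^2$ costs at most $O(1/n)$ at a fixed confidence level.

**Remark 4.** Some term like $\Delta$ is unavoidable. Consider any nonrandomized lower limit $\ell(X_1,\dots,X_n)$ that is valid for all means at level $1-\alpha>1/2$. Validity for fair coins forces $\ell\le1/2$ on all but a fraction $\alpha$ of $\{0,1\}^n$. By the central limit theorem, there is $c=c(\alpha)>0$ such that, for large $n$, some vector with $\ell\le1/2$ has average at least $1/2+c/\sqrt n$. Take this vector as $(p_1,\dots,p_n)$. Then $V=0$, yet $\bar X-\ell\ge c/\sqrt n$ almost surely.

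Next we show that Theorem 2 has the best possible exponent among monotone bounds that depend only on $Z$ and $D$. This holds for every choice of comparison matrices.

**Theorem 4. (Optimality)** *Fix any comparison matrix for each $n\ge2$.*

*(a) Let $\tilde U(z,d)\in[0,1]$ be nonincreasing in $z$ and nondecreasing in $d$. Suppose that $P(\tilde U(Z,D)\le\alpha)\le\alpha$ for all $n$, all $\alpha\in[0,1]$ and all i.i.d. Bernoulli variables. Then for every $z>0$ and every integer $k\ge0$,*

$$\tilde U(z,k)\ge\frac{U(z,k)}{\sqrt{8k+1}}.$$

*(b) Let $a,b>0$. Suppose that $P(Z\ge\sqrt{2aDx}+bx)\le e^{-x}$ for all $n$, all $x>0$ and all i.i.d. Bernoulli variables. Then $a\ge1$ and $b\ge1$.*

*Proof.* For $n>k+z$, let the $X_i$ be Bernoulli variables with mean $1-(k+z)/n$, and let $N$ be the number of zeros among them. Then $Z=k+z-N$. Since $(X_i-X_j)^2\le(1-X_i)+(1-X_j)$, we also have $D\le N$. The Poisson limit gives

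$$\liminf_{n\to\infty}P(Z\ge z,\ D\le k)\ge\frac{e^{-k-z}(k+z)^k}{k!}\ge\frac{U(z,k)}{\sqrt{8k+1}}. \tag{19}$$

The last step is an equality for $k=0$. For $k\ge1$ it follows from $k!\le e\sqrt k\,(k/e)^k$.

On the event in Eq. (19), $\tilde U(Z,D)\le\tilde U(z,k)$. Taking $\alpha=\tilde U(z,k)$ proves (a).

For (b), apply Eq. (19) with $z=\sqrt{2akx}+bx$ to obtain

$$U(z,k)\le\sqrt{8k+1}\,e^{-x}.$$

The case $k=0$ gives $b\ge1$. For $k\ge1$ we have $U(z,k)\ge e^{-z^2/(2k)}$. Put $x=\delta k$ and let $k\to\infty$ to get $(\sqrt{2a\delta}+b\delta)^2\ge2\delta$. Letting $\delta\downarrow0$ gives $a\ge1$. □

Table 1 compares the radii for three monotone patterns of means, each with $p=1/2$. Here $t_H$ and $t_N$ solve $U_H=\alpha$ and $U_N=\alpha$, and $\bar T$ is the bound in Eq. (17) for successive differences. The entries are evaluations of these formulas to three significant digits. The radius $t_N$ uses the true $\sigma^2$, whereas $T$ uses only the data.

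| Means | $n$ | $t_H$ | $t_N$ | $\bar T$ |
|---|---|---|---|---|
| $p_i=(i-\frac12)/n$ | 100 | 0.151 | 0.131 | 0.172 |
| | 1000 | 0.0479 | 0.0402 | 0.0438 |
| | 10000 | 0.0152 | 0.0125 | 0.0129 |
| first half 0.1, second half 0.9 | 100 | 0.151 | 0.112 | 0.140 |
| | 1000 | 0.0479 | 0.0318 | 0.0335 |
| | 10000 | 0.0152 | 0.00947 | 0.00957 |
| first half 0, second half 1 | 100 | 0.151 | 0.0878 | 0.0764 |
| | 1000 | 0.0479 | 0.0199 | 0.00764 |
| | 10000 | 0.0152 | 0.00439 | 0.000764 |

**Table 1.** One-sided radii at $\alpha=0.01$.

For small $n$ and moderate dispersion, the term $x/n$ can outweigh the gain, as the first row shows. As $n$ grows, $\bar T$ approaches $t_N$ in the first two patterns, and it is well below $t_N$ in the third. For Bernoulli observations, the sample variance is close to $1/4$ in all three patterns. At that value, Eq. (3) gives the radii $0.288$, $0.0638$ and $0.0175$ for the three sample sizes.

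## 4 Conclusions

For independent variables in $[0,1]$ with arbitrary means, the statistic $D$ of any fixed comparison matrix can be substituted directly into the closed-form bound $U$, with no correction for its randomness. The constants in the resulting deviation $\sqrt{2Dx}+x$ are the best that hold for all $n$ and $x$. When observations are replicated or the means are monotone, the gain in Zheng's inequality is recovered from the data, up to $O(1/n)$ in the expected radius at a fixed confidence level. When the means lack such structure, the limits may be wider but remain valid.
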